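# Fewer than √n sequential Newton solves: an active-set multiplier method for linear and quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex quadratic programs, linear programs included, with $n$ variables, linear equality constraints and bounds. Path-following methods halve the duality gap by solving $O(\sqrt n)$ Newton systems, one after the other and each with a new matrix. We show that, for every $1\le R\le\sqrt n$, a randomized method does the same with $O(1)$ matrices and $\widetilde O(n/R)$ right-hand sides, submitted in $O(R)$ rounds. The method corrects the Newton direction by a multiplier iteration, and an active-set strategy selects the constraints that need exact second-order information. We obtain explicit bounds for the identification of the optimal active set. We also prove that, for every matrix multiplication exponent $\omega>2$, sparse linear and convex quadratic programs can be solved to inverse-polynomial accuracy in $O(n^{\omega-\gamma})$ bit operations for some $\gamma>0$.

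**Keywords.** Quadratic programming. Linear programming. Multiplier methods. Active-set methods. Sparse problems.

**MSC subject classifications.** 90C20. 90C05. 90C60. 65K05.

## 1 Introduction

We study the problem
$$
\min\ f(x):=\tfrac12x^TQx+c^Tx\qquad\text{s.t.}\quad Ax=b,\quad \ell\le x\le u, \tag{1}
$$
where $x\in\mathbb R^n$, $Q\succeq0$, $A$ has full row rank and $\ell_i<u_i$ for all $i$. Second-order methods for (1) spend most of their time on linear systems with a matrix
$$
\begin{pmatrix}Q+\Theta&A^T\\A&0\end{pmatrix},\qquad \Theta\succeq0\ \text{diagonal}. \tag{2}
$$

Cristofari, Di Pillo, Liuzzi and Lucidi [4] combine Newton systems with safeguarded multiplier updates and an active-set estimate, for general nonlinear programs. They suggest that the frequent use of the Newton direction may explain their larger running times. They also leave open how many iterations are needed to identify the active set. These points lead to a question that is already difficult for (1): how much second-order information does one need, and how much of it must be requested sequentially?

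We distinguish three costs. A *factorization* is the choice of a matrix (2). A *solve* is one right-hand side. A *round* is a set of solves whose right-hand sides are all known beforehand. Up to logarithmic factors, the costs of halving the duality gap are as follows.

| Method | Factorizations | Rounds | Solves |
|---|---|---|---|
| Path following [17, 15] | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |
| Path following with rank-one updates [15] | $1$ | $\sqrt n$ | $n$ |
| Forming the whole inverse | $1$ | $1$ | $n$ |
| **This paper**, $1\le R\le\sqrt n$ | $1$ | $R$ | $n/R$ |

For linear programs, Lee and Sidford [13] replace $\sqrt n$ by the square root of the rank, which does not help when the rank is about $n/2$. Extra solves with an existing factorization are standard in practice [9], but we know of no proof that they bring the iteration count below $\sqrt n$.

Two cases of our result (Theorem 1) stand out. With $R=\sqrt n$, the number of factorizations becomes logarithmic and the number of solves remains that of path following, up to logarithms. With $p$ right-hand sides per round, $\widetilde O(\sqrt{n/p})$ rounds per halving suffice.

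The result also gives a new running time. Dense linear programs were brought close to matrix multiplication time in [3], and to that time in [18]. The latter paper, which is the closest to ours, takes logarithmically many long steps and recenters through a nonlinear fixed-point equation. The case $R=1$ of Theorem 1 gives the same exponent. We claim no novelty for that case, nor for a logarithmic number of long steps as such.

For sparse data, Peng and Vempala [16] solve linear systems faster than matrix multiplication. Ghadiri, Peng and Vempala [8] extend this to $p$-norm regression with $1<p<\infty$. We know of no such result for linear programming. With their solver, $\sqrt n$ sequential solves cost about $n^{2.5}$, while $n$ simultaneous solves cost at least $n^\omega$. Our method needs neither, and Theorem 2 goes below $n^\omega$ for sparse linear and convex quadratic programs.

The method rests on two ideas. First, adding a suitable nonnegative vector to the right-hand side of the Newton system permits a constant stepsize. This vector can be found by a multiplier iteration that only needs random projections of its residual, and these come from solves done in advance. Second, a multiplier that leaves its safeguarding box is not projected back, as it is in [4]. Its index is declared active and receives an exact column of the inverse. Few indices become active, and their columns can be requested in few batches.

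Several ingredients have earlier sources. The multiplier updates are instances of Blackwell's approachability scheme [1] and of the $p$-norm algorithms of [11]. Randomized updates of this kind go back to [10], and sketched Newton steps appear in [14]. Giving special treatment to a few congested coordinates is the idea behind width reduction [2]. A related way of saving matrix-vector products is used in [12].

Section 2 collects preliminary results. Section 3 constructs the search direction. Section 4 states the algorithm and bounds its cost, and Section 5 treats sparse problems. Section 6 concludes.

## 2 Notation and Preliminary Results

Products, quotients, absolute values, signs and inequalities of vectors are meant entrywise. The positive and negative parts of $\lambda$ are $\lambda_+,\lambda_-\ge0$. For an index set $W$, the vector $y_W$ agrees with $y$ on $W$ and is zero elsewhere. The Euclidean norm is $\|\cdot\|$. A *sign vector* has independent entries, uniform on $\{-1,1\}$.

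The notation $\widetilde O$ hides powers of $\log n$. We let $\omega\le3$ be any number such that $n\times n$ matrices can be multiplied in $n^{\omega+o(1)}$ operations. Until Section 5, arithmetic is exact and extracting a root counts as one operation.

Let $m=2n$, $C=\binom{I}{-I}$ and $s=(x-\ell,\,u-x)\in\mathbb R^m$. We call $(x,\mu,z)$ *feasible* if
$$
Ax=b,\qquad Qx+c+A^T\mu=C^Tz,\qquad s\ge0,\quad z\ge0 .
$$
Then $f(x)-f^*\le s^Tz$, where $f^*$ is the optimal value. A feasible triple with $s^Tz=0$ is a KKT triple. Any two feasible triples satisfy
$$
(s-s')^T(z-z')=(x-x')^TQ(x-x')\ge0. \tag{3}
$$

For $\tau>0$, let $\mathcal N(\tau)$ be the set of feasible triples with
$$
s_iz_i\ge\tau/2\quad\text{for all }i,\qquad s^Tz\le2m\tau .
$$
We assume that a point of some $\mathcal N(\tau_0)$ is given. If the midpoint $x_0$ of the box satisfies $Ax_0=b$, one can take
$$
\mu_0=0,\qquad z_0=\tau_0/s_0+\big(\nabla f(x_0)_+,\nabla f(x_0)_-\big) \tag{4}
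$$
with any positive $\tau_0\ge\|(u-\ell)\nabla f(x_0)\|_\infty$. Section 5 recalls how to reduce to this case.

### 2.1 The Newton System

Fix a point of $\mathcal N(\tau)$ and set
$$
v=\sqrt{sz/\tau},\qquad g=v^{-1}-v,\qquad D=\operatorname{diag}\big(\sqrt{z/s}\big).
$$
By the definition of $\mathcal N(\tau)$,
$$
v^2\ge\tfrac12,\qquad |g|\le v,\qquad \|g\|^2\le\|v\|^2\le2m. \tag{5}
$$

For $r\in\mathbb R^m$, consider
$$
\begin{pmatrix}Q+C^TD^2C&A^T\\A&0\end{pmatrix}\begin{pmatrix}d_x\\d_\mu\end{pmatrix}=\begin{pmatrix}\sqrt\tau\,C^TDr\\0\end{pmatrix},\qquad d_z=\sqrt\tau\,Dr-D^2Cd_x. \tag{6}
$$
The matrix has the form (2), and the direction preserves the two feasibility equations. The choice $r=g$ gives the usual Newton centering direction.

Define $Pr=DCd_x/\sqrt\tau$, so that a product with $P$ costs one solve. If the columns of $Z$ form a basis of $\ker A$, then
$$
P=DCZ\,\big[Z^T(Q+C^TD^2C)Z\big]^{-1}Z^TC^TD .
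$$
Hence $P$ is symmetric and $0\preceq P\preceq I$. After a step of length $\alpha$, the new slacks and multipliers satisfy
$$
\tilde s\tilde z/\tau=(v+\alpha Pr)\,\big(v+\alpha(I-P)r\big). \tag{7}
$$

### 2.2 Three Standard Inequalities

Let $k=\lceil\log_2m\rceil+2$ and $\Phi(y)=\frac12\|y\|_k^2$. A vector in $\mathbb R^m$ with entries in $[-1,1]$ has $k$-norm at most $2$. The entries of $\nabla\Phi(y)$ have the signs of those of $y$, and
$$
\Phi(y+d)\le\Phi(y)+\nabla\Phi(y)^Td+\tfrac k2\|d\|_k^2. \tag{8}
$$

We use the Johnson–Lindenstrauss bound in the following form [5]. For a fixed vector $F$ and independent sign vectors $\zeta_1,\dots,\zeta_q$, the number $q^{-1}\sum_l(\zeta_l^TF)^2$ is within a factor $2$ of $\|F\|^2$ with probability at least $1-2e^{-\Omega(q)}$.

We also use Freedman's inequality [6]. If a martingale $S_t$ with $S_0=0$ has increments bounded by $2H$ and predictable quadratic variation $V_t$, then
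$$
\Pr\big(\exists t:\ |S_t|\ge\theta,\ V_t\le\sigma^2\big)\le2\exp\Big(-\frac{\theta^2}{2\sigma^2+4H\theta/3}\Big). \tag{9}
$$

## 3 Direction Computation

Throughout this section the point of $\mathcal N(\tau)$ is fixed, and so is $P$.

### 3.1 Corrected Newton Directions

For a pair $a=(a^+,a^-)$ of nonnegative vectors in $\mathbb R^m$, define
$$
F(a)=P(g+a^++a^-)-\tfrac12g-a^+,\qquad E(a)=(a^+)^T(I-P)a^++(a^-)^TPa^- .
$$
The map $F$ is affine and $E$ is convex. For $\lambda\in\mathbb R^m$, we write $F(\lambda)$ and $E(\lambda)$ for their values at $(\lambda_+,\lambda_-)$.

**Definition 1.** The pair $a$ is a *corrector* if
$$
|F(a)|\le131\,v,\qquad v^T(a^++a^-)\le m/4,\qquad E(a)\le64\,m .
$$

**Proposition 1.** *Let $a$ be a corrector, $K=132$ and $\alpha=1/(2K^2)$. The step of length $\alpha$ along (6) with $r=g+a^++a^-$ gives a feasible point with*
$$
\tilde s\tilde z\ge\tau/2,\qquad \tilde s^T\tilde z\le2m\tau(1-\alpha/4).
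$$
*In particular, this point lies in $\mathcal N((1-\alpha/8)\tau)$.*

*Proof.* Set
$$
d=Pr=\tfrac12g+F(a)+a^+,\qquad e=(I-P)r=\tfrac12g-F(a)+a^- .
$$
By (5), $d\ge-Kv$ and $e\ge-Kv$. Both factors in (7) are therefore positive, and the new point is feasible. Let $\pi=v^2+\alpha vr+\alpha^2de$ be their product.

From $(d+Kv)(e+Kv)\ge0$ we get $de\ge-Kvr-K^2v^2$. Put $\alpha'=\alpha(1-\alpha K)$, so that $\alpha^2K^2=\alpha/2\le\alpha'\le\frac12$. Since $vr\ge vg=1-v^2$,
$$
\pi\ge v^2+\alpha'(1-v^2)-\alpha'v^2=\tfrac12+(1-2\alpha')\big(v^2-\tfrac12\big)\ge\tfrac12 .
$$

The matrix $P(I-P)$ is bounded above by each of $I/4$, $P$ and $I-P$. Hence
$$
d^Te=r^TP(I-P)r\le3\big(\tfrac14\|g\|^2+E(a)\big)\le194\,m .
$$
It follows that
$$
\sum_i\pi_i\le(1-\alpha)2m+\alpha m+\tfrac14\alpha m+194\alpha^2m\le2m(1-\alpha/4).\qquad\square
$$

The next lemma drives the computation of a corrector. The same quantity $E$ bounds the size of $F$ and appears with a negative sign in $\lambda^TF(\lambda)$. This will allow us to absorb the variance of random estimates of $F$.

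**Lemma 1.** *For every $\lambda\in\mathbb R^m$,*
$$
\|F(\lambda)\|^2\le m+2E(\lambda),\qquad \lambda^TF(\lambda)\le\tfrac12v^T|\lambda|-\tfrac12E(\lambda)+m .
$$

*Proof.* For every $y$, the Cauchy–Schwarz inequality and $P+(I-P)=I$ give
$$
|y^T(I-P)\lambda_+|+|y^TP\lambda_-|\le\|y\|\sqrt{E(\lambda)}. \tag{10}
$$
Write $F(\lambda)=(P-\frac12I)g+P\lambda_--(I-P)\lambda_+$. By (10), $\|F(\lambda)\|\le\frac12\|g\|+\sqrt{E(\lambda)}$, and the first inequality follows from (5).

Since $\lambda_+^T\lambda_-=0$, expanding gives
$$
\lambda^TF(\lambda)=\tfrac12g^T|\lambda|-g^T(I-P)\lambda_+-g^TP\lambda_--E(\lambda).
$$
By (10) and (5), the two middle terms sum to at most $m+\frac12E(\lambda)$. Finally, $g\le v$. $\square$

### 3.2 Active-Set Estimate and Multiplier Updates

Choose integers $1\le B\le R\le\sqrt m$. Set $M=65$ and $\eta=1/(8M^2)$, and let $T$ be the smallest multiple of $R$ such that
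$$
T\ge32mk^3/\eta. \tag{11}
$$

The procedure below takes $T$ steps. They are grouped into *stages*, and each stage is divided into *segments*. The procedure maintains an active set $W\subseteq\{1,\dots,m\}$, with complement $N$. Three multiplier vectors accumulate violations of $|F|\le Mv$:

- $y^0$ is updated on $N$, exactly but rarely. It decides which indices become active.
- $y^1$ is updated on $W$ at every step, using the known columns of $P$.
- $y^2$ is updated on $N$ from a small stock of random solves. It controls the indices that are still waiting for their columns.

Each stage has its own *monitor*, made of $q=O(k)$ independent sign vectors $\zeta_1,\dots,\zeta_q$.

> **Corrector Procedure**
>
> **Given** $B$ and $R$, set $W=\emptyset$ and $y^0=y^1=y^2=0$.
>
> **For** $t=1,\dots,T$
>
> 1. **Set** $\lambda^0=\frac{\eta R}{T}y^0_N$, $\ \lambda^1=\frac\eta k\nabla\Phi(y^1)$, $\ \lambda^2=\frac{\eta}{kB}\nabla\Phi(y^2)$ and $w^j=Mv\operatorname{sign}(\lambda^j)$ for $j=0,1,2$. Set $\lambda_t=\lambda^0+\lambda^1+\lambda^2$ and write $F_t=F(\lambda_t)$.
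> 2. **Draw** independent sign vectors $\zeta,\zeta'$ and $\chi\in\{0,1\}$ with $\Pr(\chi=1)=1/B$. Set $G^1=(\zeta_W^TF_t)\,\zeta_W$ and $G^2=\chi B\,(\zeta'^TF_t)\,\zeta'_N$. Add $G^j-w^j$ to $y^j$ for $j=1,2$.
> 3. **Compute** $\nu_t=q^{-1}\sum_l(\zeta_l^TF_t)^2$ with the current monitor. The stage ends if $t=T$, if $\|y^2\|_\infty>T/k$, or if the sum of $\nu_t+m$ over the stage exceeds $mT/B$.
> 4. **If** the stage ends or the segment has $T/R$ steps, add the sum of $(F_t)_N-w^0$ over the segment to $y^0$, and open a new segment.
> 5. **If** the stage ends, add $\{i:|y^0_i|>T\}$ to $W$, compute the new columns of $P$ indexed by $W$, reset $y^2=0$, and open a new stage.
>
> **End for**
>
> **Return** $a^\pm=\frac1T\sum_t(\lambda_t)_\pm$.

The vectors $F_t$ are never formed. The sum in Step 4 costs one solve. Steps 2 and 3 use the identity
$$
\zeta^TF_t=(P\zeta)^T(g+|\lambda_t|)-\zeta^T\big(\tfrac12g+(\lambda_t)_+\big), \tag{12}
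$$
which costs $O(m)$ operations once $P\zeta$ is known. For $\zeta'$ and the monitors, these products can be computed in advance. The vector $P\zeta_W$ is a combination of known columns and needs no solve.

### 3.3 Analysis of the Procedure

Within a segment, $y^0$, $\lambda^0$, $w^0$ and $N$ are constant. Write $d_t=(F_t)_N-w^0$ and define
$$
U^0=\frac{\eta R}{2T}\|y^0\|^2+\sum\Big((\lambda^0)^Td_t+\frac\eta2\|d_t\|^2\Big),
$$
where the sum runs over the completed steps of the current segment. A segment has at most $T/R$ steps, so the Cauchy–Schwarz inequality gives
$$
U^0\ge\frac{\eta R}{2T}\Big\|y^0+\sum d_t\Big\|^2 .
$$
Thus $U^0$ is nonnegative and Step 4 does not increase it.

Let $\Sigma$ be the sum of the values of $\Phi(y^2)$ just before the resets made so far. Define
$$
U=U^0+\frac\eta k\Phi(y^1)+\frac{\eta}{kB}\big(\Phi(y^2)+\Sigma\big),
$$
and let $U_t$ be its value after step $t$. Step 5 does not change $U$.

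**Lemma 2.** *The process*
$$
X_t=U_t+\sum_{t'\le t}\Big(64\,v^T|\lambda_{t'}|+\tfrac14E(\lambda_{t'})\Big)+2m(T-t)
$$
*is a nonnegative supermartingale with $X_0=2mT$.*

*Proof.* Condition on all monitors and on the steps before $t$. Then
$$
\mathbb EG^1=(F_t)_W,\quad \mathbb EG^2=(F_t)_N,\quad \mathbb E\|G^1\|_k^2\le4\|F_t\|^2,\quad \mathbb E\|G^2\|_k^2\le4B\|F_t\|^2 .
$$
The vector $\lambda^1$ is supported on $W$, while $\lambda^0$ and $\lambda^2$ are supported on $N$. Moreover,
$$
\sum_j(\lambda^j)^Tw^j\ge Mv^T|\lambda_t|,\qquad \|w^j\|_k^2\le\|w^j\|^2\le2M^2m .
$$
Using (8) and then Lemma 1, we obtain
$$
\begin{aligned}
\mathbb E(U_t-U_{t-1})&\le\lambda_t^TF_t-Mv^T|\lambda_t|+\tfrac\eta2\Big(\|d_t\|^2+\mathbb E\|G^1-w^1\|_k^2+\tfrac1B\mathbb E\|G^2-w^2\|_k^2\Big)\\
&\le\lambda_t^TF_t-Mv^T|\lambda_t|+\eta\big(9\|F_t\|^2+6M^2m\big)\\
&\le-\big(M-\tfrac12\big)v^T|\lambda_t|-\big(\tfrac12-18\eta\big)E(\lambda_t)+\big(\tfrac74+9\eta\big)m\\
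&\le-64\,v^T|\lambda_t|-\tfrac14E(\lambda_t)+1.8\,m.\qquad\square
\end{aligned}
$$

**Proposition 2.** *With probability at least $3/4$, the procedure returns a corrector and satisfies*
$$
\#\{\text{stages}\}\le260B,\qquad |W|\le\frac{32m}{\eta R},\qquad \#\{t:\chi=1\}\le\frac{100T}{B}. \tag{13}
$$

*Proof.* The last bound in (13) holds with probability at least $0.99$ by Markov's inequality. We divide the rest of the proof into five parts.

*(a) Bounds from the potential.* By Lemma 2 and the maximal inequality for nonnegative supermartingales, with probability at least $7/8$,
$$
\max_tX_t\le16mT. \tag{14}
$$
On this event $v^T(a^++a^-)\le m/4$, and $E(a)\le64m$ by convexity. By Lemma 1 and (11), at the end of the procedure we also have
$$
\sum_t\|F_t\|^2\le129mT\le T^2,\qquad \|y^1\|_\infty\le T,\qquad \|y^0\|^2\le\frac{32mT^2}{\eta R}. \tag{15}
$$
Once $i$ enters $W$, the entry $y^0_i$ stays fixed and exceeds $T$ in absolute value. The bound on $|W|$ follows.

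*(b) The number of stages.* Fix a stage and imagine running it with the monitor test disabled. This produces at most $T$ vectors $F_t$. They are independent of the monitor of that stage, and they agree with the actual vectors up to and including the last step of the stage. Hence, for a suitable $q=O(k)$, with probability at least $0.99$,
$$
\tfrac12\|F_t\|^2\le\nu_t\le2\|F_t\|^2\quad\text{throughout the first }260B\text{ stages}. \tag{16}
$$

Assume (14) and (16). The sum of $\nu_t+m$ over these stages is at most $259mT$, so fewer than $259B$ of them end by the monitor test. A stage ending with $\|y^2\|_\infty>T/k$ contributes more than
$$
\frac{\eta T^2}{2k^3B}\ge\frac{16mT}{B}
$$
to $U$ through $\Sigma$, so there are fewer than $B$ such stages. The total number of stages is therefore at most $260B$.

*(c) The estimation error on $W$.* The sums $S_t=\sum_{t'\le t}\big(G^1-(F_{t'})_W\big)$, with $G^1$ and $W$ taken at step $t'$, form a martingale. The increment at step $t$ has conditional mean squared $k$-norm at most $9\|F_t\|^2$. Lemmas 1 and 2 give $\mathbb E\sum_t\|F_t\|^2\le17mT$. By (8) and (11),
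$$
\mathbb E\|S_T\|_k^2\le153\,kmT\le T^2/100 .
$$
Thus $\|S_T\|_\infty\le T$ with probability at least $0.99$.

*(d) The estimation error on $N$.* Fix one of the first $260B$ stages and an index $i$ that lies in $N$ during that stage. Call a step of the stage *ordinary* if it is not the last one.

Before and after an ordinary step we have $|y^2_i|\le T/k$. At such a step, therefore,
$$
|G^2_i|\le2T/k+Mv_i\le H:=3T/k .
$$
Define $\widehat G=G^2_i$ if $|G^2_i|\le H$, and $\widehat G=0$ otherwise. The conditional second moment of $G^2_i$ is $B\|F_t\|^2$. Hence $\widehat G$ has conditional variance at most $B\|F_t\|^2$, and its conditional mean differs from $(F_t)_i$ by at most $B\|F_t\|^2/H$.

Under (16), the monitor test ensures that the sum of $B\|F_t\|^2$ over the ordinary steps is at most $2mT$. The total bias is then at most $2mT/H\le T$. Apply (9) to the centered variables $\widehat G$, with $\sigma^2=2mT$ and $\theta=40T$. The right-hand side of (9) is at most $2e^{-9k}$.

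Now take a union bound over the $260B$ stages and the $m$ indices. Outside an event of probability $0.01$, (16) implies
$$
\Big|\sum_{t\text{ ordinary}}(F_t-G^2)_i\Big|\le41T \tag{17}
$$
for all these stages and indices.

*(e) The bound on $F(a)$.* All the events above hold together with probability at least $1-\frac18-0.04>\frac34$. Assume that they do, and let $i$ enter $W$ at the end of some stage. We split the steps into four groups.

- Before that stage, $|\sum(F_t-w^0)_i|\le T$. Indeed, this sum is the value of $y^0_i$ when the stage opens.
- Over the ordinary steps of that stage, $|\sum(F_t-w^2)_i|\le T/k+41T\le42T$ by (17).
- At the last step of that stage, $|(F_t)_i|\le T$ by (15).
- After that stage, $|\sum(F_t-w^1)_i|\le\|y^1\|_\infty+\|S_T\|_\infty\le2T$.

If $i$ never enters $W$, the first estimate covers all steps. Since $|w^j|\le Mv$ and $F(a)=\frac1T\sum_tF_t$, we conclude that
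$$
|F(a)_i|\le65v_i+46\le131v_i .\qquad\square
$$

## 4 The Algorithm

The complete method is as follows. The constant $\alpha$ is that of Proposition 1.

> **Corrected Newton Method**
>
> **Given** $B$, $R$, $\varepsilon>0$ and a point of $\mathcal N(\tau_0)$, set $\tau=\tau_0$.
>
> **While** $2m\tau>\varepsilon$
>
> 1. **Factorize** the matrix in (6).
> 2. **Run** the Corrector Procedure. Abandon the iteration as soon as a bound in (13) would be violated.
> 3. **Solve** (6) with $r=g+a^++a^-$, and form the trial point with stepsize $\alpha$.
> 4. **If** the trial point lies in $\mathcal N((1-\alpha/8)\tau)$, accept it and multiply $\tau$ by $1-\alpha/8$.
>
> **End while**

**Theorem 1.** *For all integers $1\le B\le R\le\sqrt{2n}$, the Corrected Newton Method returns a feasible $x$ with $f(x)-f^*\le\varepsilon$ after an expected number of $O(\log(2+n\tau_0/\varepsilon))$ iterations. Each iteration uses one factorization and at most the following:*

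1. *one round of $O(n\log^3n/B)$ solves with random right-hand sides;*
2. *$O(R)$ rounds of one solve each;*
3. *$O(B)$ rounds containing $O(n/R)$ solves altogether;*
4. *$n^{2+o(1)}(n/R)^{\omega-2}$ further arithmetic operations.*

*In particular, with $B=R$, an iteration takes $O(R)$ rounds and $O(n\log^3n/R)$ solves.*

*Proof.* Every iterate lies in $\mathcal N(\tau)$, so the output has $s^Tz\le2m\tau\le\varepsilon$. By Propositions 1 and 2, each iteration is accepted with conditional probability at least $3/4$. This gives the iteration bound.

The first round computes the products with $P$ of $\lceil100T/B\rceil$ vectors $\zeta'$ and of $260B$ monitors. A vector $\zeta'$ is consumed only when $\chi=1$. Since $B^2\le m$, this gives item 1. There are at most $R+260B$ segments and one final solve, which gives item 2. Item 3 counts the columns indexed by $W$, by (13).

By (12), each step costs $\widetilde O(m)$ operations, apart from forming $P\zeta_W$. The monitor test limits a stage to $T/B+1$ steps. When a stage opens, we draw that many vectors $\zeta$ and obtain all the vectors $P\zeta_W$ from one matrix product, of dimensions $m\times|W|$ by $|W|\times O(T/B)$. Cut these matrices into square blocks of order $h=\lceil m/R\rceil$. Since $|W|=O(h)$ and $h=O(T/B)$, all stages together need $O(mT/h^2)$ block products. This gives item 4. $\square$

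If a round may contain at most $p\le n$ solves, choose $B=R=\lceil\sqrt{n/p}\,\rceil$ and split the larger rounds. An iteration then takes $\widetilde O(\sqrt{n/p})$ rounds.

For Problem (1), we can now answer the identification question of [4] for the present method. The argument is a classical one for interior points.

**Corollary 1.** *Suppose that (1) has a KKT triple with $s^*_i+z^*_i\ge\delta>0$ for all $i$. Every point of $\mathcal N(\tau)$ with $\tau<\delta^2/(8m^2)$ satisfies*
$$
\{i:s_i<z_i\}=\{i:s_i^*=0\}.
$$
*Hence, with $L=\log(2+n\tau_0/\delta^2)$ and any $1\le R\le\sqrt n$, the active set is identified using $O(L)$ factorizations, $O(RL)$ rounds and $\widetilde O(nL/R)$ solves in expectation.*

*Proof.* By (3), $s^Tz^*+z^Ts^*\le s^Tz\le2m\tau$. If $s_i^*=0$, then $z_i^*\ge\delta$, and so
$$
s_i\le\frac{2m\tau}{\delta}<\frac{\delta}{4m}\le\frac{\tau}{2s_i}\le z_i .
$$
If $s_i^*>0$, exchange the roles of $s$ and $z$. The costs follow from Theorem 1. $\square$

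## 5 Running Time on Sparse Problems

We use the sparse solver of Peng and Vempala [16], in the operator form given by Ghadiri, Peng and Vempala [8]. We only need the following weakened version, in which the powers of the Krylov parameter $\beta$ are left unspecified in all terms but one.

**Proposition 3** ([16, 8]). *There is an absolute constant $C_0\ge1$ with the following property. Let $S$ be an $n\times n$ matrix with $n_S\ge n$ nonzero entries of $O(\log n)$ bits and with condition number $n^{O(1)}$. Let $1\le\beta\le n^{1/C_0}$. Using*
$$
n^{o(1)}\big(\beta^{C_0}n\,n_S+n^\omega\beta^{2-\omega}\big)
$$
*bit operations, one can construct an operator that, with probability $1-n^{-\Omega(1)}$, approximates $S^{-1}$ in norm to any prescribed inverse-polynomial accuracy. Applying it to $r\le n$ vectors with $O(\log n)$-bit entries takes*
$$
n^{o(1)}\beta^{C_0}\big(r\,n_S+n^2r^{\omega-2}\big)
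$$
*bit operations.*

The cited operator is built for a Gram matrix. The statement above follows by writing $S^{-1}=S^T(SS^T)^{-1}$.

**Theorem 2.** *Let $\omega>2$ and $\delta>0$. There is $\gamma=\gamma(\omega,\delta)>0$ for which the following holds. Let (1) be feasible, with rational data of $O(\log n)$ bits. Suppose that $A$ has at most $n$ rows and any rank, and that $Q$ and $A$ have $O(n^{\omega-1-\delta})$ nonzero entries. Let $\varepsilon=n^{-O(1)}$. Then a randomized algorithm finds, with probability at least $2/3$, a point $x\in[\ell,u]$ with*
$$
\|Ax-b\|\le\varepsilon,\qquad f(x)\le f^*+\varepsilon,
$$
*using $O(n^{\omega-\gamma})$ bit operations.*

*Proof.* Put $e=\omega-2\in(0,1]$. We may assume that $\delta\le e$.

*Initialization.* Let $x_0$ be the midpoint of the box. Introduce variables $\theta\in[0,2]$ and $x'$, with $|x'_i|\le\varepsilon/(4n)$. Replace the equality constraints by
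$$
Ax+(b-Ax_0)\theta+x'=b,
$$
and add $\Lambda\theta$ to the objective. The new optimal value is at most $f^*$. An $\varepsilon$-optimal point of the new problem thus satisfies
$$
f(x)\le f^*+\varepsilon,\qquad \Lambda\theta\le f^*-\min_{[\ell,u]}f+\varepsilon .
$$
For a suitable $\Lambda=n^{O(1)}$, it also satisfies $\|Ax-b\|\le\varepsilon/2$.

The new problem has $O(n)$ variables and $O(n^{\omega-1-\delta})$ nonzeros. Its constraint matrix contains an identity block, so its smallest singular value is at least $1$. The midpoint of its box is feasible, and (4) gives a starting point with $\tau_0=n^{O(1)}$. We run the method on this problem with tolerance $\varepsilon/2$. By Markov's inequality, $O(\log n)$ iterations suffice with probability at least $0.9$.

*Conditioning.* By (3), every iterate satisfies $z^Ts_0\le s^Tz+s_0^Tz_0\le4m\tau_0$. Therefore $s$ and $z$ are polynomially bounded. Since $sz\ge\tau/2$, so are their reciprocals. The matrices in (6) consequently have condition number $n^{O(1)}$, and Proposition 3 applies.

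*Precision.* We store all numbers with $O(\log n)$ bits, and perform each solve and each elementary evaluation with error $n^{-C_1}$, for a large constant $C_1$. We abandon an iteration if an entry of some $y^j$ exceeds the polynomial bound implied by (14). All quantities used by the procedure are then polynomially bounded.

Apply the proof of Lemma 2 to the stored vectors $y^j$, whose signs are known exactly. Rounding changes each one-step inequality by at most $n^{O(1)-C_1}$. This is absorbed by the difference between $1.8m$ and $2m$. The identities expressing the $y^j$ as sums of their updates, and the monitor estimates, acquire additive errors of the same order. These are absorbed by the slack in the constants of Proposition 2. The trial point of Proposition 1 satisfies the acceptance inequalities with constant relative slack, so it is still accepted after rounding.

The rounded iterates are exactly feasible for vectors $b$ and $c$ perturbed by $n^{O(1)-C_1}$. Neither $P$ nor the arguments of Section 3 depend on these vectors. The perturbations change (3) and the duality bound by at most $n^{O(1)-C_1}(1+\|\mu\|)$. Dual feasibility gives $\|\mu\|\le n^{O(1)}(1+\|z\|)$. Hence, for $C_1$ large, both the conditioning bound and the final accuracy persist.

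*Cost.* Choose
$$
R=\lceil n^{e/2}\rceil,\qquad B=\lceil n^{e^2/4}\rceil .
$$
By Theorem 1, Proposition 3 and the concavity of $r\mapsto r^e$, an iteration costs at most $n^{o(1)}$ times
$$
n^\omega\beta^{-e}+\beta^{C_0}\Big(n^{\omega-\delta}+n^2\big[(n/B)^e+R+B(n/R)^e\big]\Big).
$$
This includes the matrix products in item 4 of Theorem 1, which can be carried out exactly on integers with $O(\log n)$ bits.

Each term in square brackets is $O(n^{e-e^3/4})$. Let $\rho=\min\{\delta,e^3/4\}$ and $\beta=n^{\rho/(2C_0)}$. The total cost is then $n^{\omega-e\rho/(2C_0)+o(1)}$, and any positive $\gamma<e\rho/(2C_0)$ will do. $\square$

## 6 Conclusions

For linear and convex quadratic programs, one factorization and $\widetilde O(n/R)$ solves in $O(R)$ rounds reduce the duality gap by a constant factor. The $\sqrt n$ sequential Newton steps of path following are therefore not necessary, even when the inverse is never formed. This yields explicit bounds for active-set identification and an algorithm for sparse problems that is faster than matrix multiplication.

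The constants were chosen for short proofs, and we make no claim about practical performance. The identification question of [4] remains open for their algorithm on general nonlinear programs. Our total number of solves is also never below the order $\sqrt n$, and we do not know whether randomization can reduce it further.
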